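\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{hyperref}

\newcommand{\GEM}{\mathsf{GEM}}
\newcommand{\dbeta}{\mathsf{beta}}
\newcommand{\BN}{\mathbb{N}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\re}{\mathrm{e}}
\newcommand{\deq}{\overset{d}{{}={}}}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{remark*}{Remark}

\begin{document}

\title{Maxima and gaps of samples from a two-parameter GEM distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that for all $0\le\alpha<1$ and $\theta>-\alpha$ the gaps between the order statistics of a size $n$ sample from the GEM$(\alpha,\theta)$ distribution are conditionally independent geometric variables, some possibly degenerate at zero, and we find the law of their random parameters. Hence the maximum, less one, is a sum of $n$ such variables. For $\alpha=0$ the parameters are constant, which is a theorem of Pitman and Yakubovich. More generally, for the size-biased normalized jumps of a driftless subordinator with unbounded Laplace exponent $\psi$, such a representation holds for all times and sample sizes if and only if $\psi'\circ\psi^{-1}$ is completely monotone. As a consequence, the GEM$(\alpha,\theta)$ cut points form a Cox process.
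\end{abstract}

\section{Introduction}

Let $X_{1:n}\le\dots\le X_{n:n}$ be the order statistics of a sample $X_1,\dots,X_n$, and let $M_n=X_{n:n}$ be its maximum. For independent and identically distributed (i.i.d.)\ exponential variables the differences between successive order statistics are independent and exponential, so $M_n$ is a sum of $n$ independent exponential variables. For a sample of positive integers the corresponding differences are the \textit{gaps}
\begin{equation}\label{eq:gaps}
G_{i:n}=X_{n-i+1:n}-X_{n-i:n},\qquad i=1,\dots,n,\qquad X_{0:n}=1,
\end{equation}
which add up to $M_n-1$. Because of ties, the law of $\bG_n=(G_{1:n},\dots,G_{n:n})$ is usually complicated, even for an i.i.d.\ geometric sample.

A discrete counterpart of the exponential case exists among exchangeable samples. Pitman and Yakubovich \cite[Th.~1]{PY16} proved that in sampling from the $\GEM(0,\theta)$ distribution, defined in Section~\ref{sec:GEM}, $M_n-1$ is distributed as a sum of independent geometric variables with parameters $i/(\theta+i)$, $i=1,\dots,n$. In \cite[Th.~1.1]{PY17} they identified the summands as the gaps, using Ignatov's theorem \cite{Ig} that the $\GEM(0,\theta)$ cut points form a Poisson process. For $\GEM(\alpha,\theta)$ with $\alpha>0$ both papers point out that this representation is lost, and prove a limit theorem for $M_n$ instead. The same authors later found the law of the pattern of ties for $\alpha>0$, that is, of the set of vanishing gaps \cite{PY18}, and the large $n$ limit of the gaps for stick-breaking with i.i.d.\ factors \cite{PY19}.

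We show that the geometric structure is present in the whole two-parameter family, for every $n$, once the parameters of the geometric variables are allowed to be random. Call a random vector $(G_1,\dots,G_n)$ \textit{mixed geometric} if
\begin{equation}\label{eq:mg}
\BP[G_1=g_1,\dots,G_n=g_n]=\BE\prod_{i=1}^n\tau_i(1-\tau_i)^{g_i},\qquad g_1,\dots,g_n\ge0,
\end{equation}
for some random vector $\tau$ in $(0,1]^n$. Here $0^0=1$, so $\tau_i=1$ gives $G_i=0$. The law of $\tau$ is then unique, and we call it the \textit{mixing law}.

Let $\gamma_0,\dots,\gamma_n$ be independent standard gamma variables, with shape $1+\theta/\alpha$ for $\gamma_0$ and shape $1/\alpha$ for the others. If $\alpha=0$, put instead $\gamma_0=\theta$ and $\gamma_1=\dots=\gamma_n=1$. Let $\cR$ be the range of an independent random walk started at $0$, whose steps have the generating function $1-(1-z)^{1-\alpha}$. Define $\rho=(\rho_1,\dots,\rho_n)$ by
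\[
\rho_i=\frac{\gamma_1+\dots+\gamma_i}{\gamma_0+\gamma_1+\dots+\gamma_i}\quad\text{if }i\in\cR,\qquad \rho_i=1\quad\text{otherwise}.
\]

\begin{thm}\label{thm:main}
Let $0\le\alpha<1$, $\theta>-\alpha$ and $n\ge1$. The gap vector $\bG_n$ of a $\GEM(\alpha,\theta)$ sample is mixed geometric, with the mixing law
\begin{equation}\label{eq:mu}
\mu_n(\,\cdot\,)=\frac{n!}{(\theta+1)_n}\,\BE\Bigl[\frac{1}{\rho_1\cdots\rho_n}\,;\ n\in\cR,\ \rho\in\,\cdot\,\Bigr].
\end{equation}
In particular $\mu_n$ is a probability measure and
\begin{equation}\label{eq:sum}
M_n-1\deq G_1+\dots+G_n,
\end{equation}
where, given a vector $\tau$ with law $\mu_n$, the $G_i$ are independent and geometric with parameters $\tau_i$.
\end{thm}

For $\alpha=0$ the walk visits every positive integer and $\mu_n$ is the point mass at $\tau_i=i/(\theta+i)$. So Theorem~\ref{thm:main} contains the two results of \cite{PY16,PY17} quoted above. For $\alpha>0$ the parameters in \eqref{eq:sum} cannot be taken constant. We prove the theorem in Section~\ref{sec:max}, and in Section~\ref{sec:constr} we construct $\tau$ from $n$ independent beta variables and one finite random choice.

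The $\GEM$ distributions can be obtained by normalizing the jumps of a gamma or a stable subordinator, with a change of measure in the stable case. In Section~\ref{sec:sub} we determine which subordinators lead to the same structure. Let $(\sigma_t)$ be a subordinator with no drift, no killing and an infinite L\'evy measure. Write $\BE\,\re^{-\lambda\sigma_t}=\re^{-t\psi(\lambda)}$ and
\begin{equation}\label{eq:h}
h(y)=\psi'\bigl(\psi^{-1}(y)\bigr),\qquad y>0.
\end{equation}
List the jumps up to time $t$ in size-biased order and divide them by $\sigma_t$. A sample from this random distribution on the positive integers is called a \textit{$t$-sample}. If the underlying probability is reweighted by a density of the form $\phi(\sigma_t)$, we speak of a \textit{$(t,\phi)$-sample}.

\begin{thm}\label{thm:sub}
For such a subordinator the following are equivalent:
\begin{itemize}
\item[(a)] $h$ is completely monotone;
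\item[(b)] for all $t$, $\phi$ and $n$, the gap vector $\bG_n$ of a $(t,\phi)$-sample is mixed geometric;
\item[(c)] for all $t$ and $n$, the maximum of a $t$-sample satisfies \eqref{eq:sum} for some mixed geometric vector $(G_1,\dots,G_n)$;
\item[(d)] for an unbounded set of $t$, the variable $X_1-1$ in a $t$-sample is mixed geometric.
\end{itemize}
\end{thm}

The mixing law in (b) is again explicit. That a property of a single observation should control samples of every size comes from an inequality which extends Schur's inequality to any number of variables. In Section~\ref{sec:cox} we deduce a two-parameter version of Ignatov's theorem, and decide which stick-breaking models with i.i.d.\ factors have mixed geometric gaps for all $n$.

We write $\deq$ for equality in law, $\BN=\{1,2,\dots\}$, $\BN_0=\BN\cup\{0\}$, $(a)_k=a(a+1)\cdots(a+k-1)$, and $\BE[Z;F]$ for the expectation of $Z$ over an event $F$. The sum of the coordinates of a vector $v$ is $|v|$. The points of a unit rate Poisson process on $(0,\infty)$ are denoted $A_1<A_2<\cdots$, with $A_0=0$. For the standard facts on completely monotone and Bernstein functions see \cite{SSV}.

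\section{The $\GEM$ distribution and the gaps of a sample}\label{sec:GEM}

Given random variables $H_1,H_2,\dots$ in $(0,1)$, called the \textit{hazard rates}, define the \textit{cut points} and the \textit{frequencies} by
\[
Y_b=1-\prod_{i=1}^b(1-H_i),\qquad p_b=Y_b-Y_{b-1},\qquad b\in\BN,\quad Y_0=0.
\]
We always assume that $Y_b\uparrow1$ almost surely (a.s.). A \textit{sample} from $(p_b)$ is a sequence $X_1,X_2,\dots$ which, given $(p_b)$, is i.i.d.\ with distribution $(p_b)$. For $0\le\alpha<1$ and $\theta>-\alpha$, the $\GEM(\alpha,\theta)$ distribution is the law of $(p_b)$ when the $H_b$ are independent and $H_b$ is $\dbeta(1-\alpha,\theta+b\alpha)$.

By \cite{PPY}, see also \cite[Ch.~4]{CSP}, a $\GEM(0,\theta)$ sample is a $\theta$-sample for the gamma subordinator, $\psi(\lambda)=\log(1+\lambda)$. For $\alpha>0$, a $\GEM(\alpha,\theta)$ sample is a $(1,\phi)$-sample for the stable subordinator, $\psi(\lambda)=\lambda^\alpha$, with $\phi(s)$ proportional to $s^{-\theta}$.

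For $g\in\BN_0^n$ put
\[
s_i=g_i+\dots+g_n,\qquad n_b=\#\{i:1+s_i=b\},\qquad N_b=\#\{i:s_i\ge b\}.
\]
On the event $\bG_n=g$ the $i$th largest value in the sample is $1+s_i$. Thus $n_b$ values are equal to $b$ and $N_b$ values exceed $b$. The counts $(n_b)$ in turn determine $g$, so
\begin{equation}\label{eq:multi}
\BP\bigl[\bG_n=g\bigm|(p_b)\bigr]=n!\prod_{b\ge1}\frac{p_b^{n_b}}{n_b!}\,.
\end{equation}
The $i$th and $(i+1)$th largest values are tied exactly when $g_i=0$. Hence the non-zero $n_b$, read from the largest $b$ downwards, are the successive spacings of the set
\[
I(g)=\{0,n\}\cup\{i:g_i>0\}.
\]

We shall use the following description of mixed geometric laws.

\begin{lemma}\label{lem:mg}
A probability function $P$ on $\BN_0^n$ is mixed geometric if and only if $P(g)=\int\prod_i q_i^{g_i}\,m(dq)$ for some finite measure $m$ on $[0,1]^n$. The mixing law is unique, and is the image of $m(dq)/\prod_i(1-q_i)$ under $\tau_i=1-q_i$. The class of mixed geometric laws is closed under mixtures and under weak convergence.
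\end{lemma}

\begin{proof}
Formula \eqref{eq:mg} has the stated form. Conversely, summation over $g$ gives $\int\prod_i(1-q_i)^{-1}m(dq)=1$. So $m$ is carried by $[0,1)^n$, and the indicated image is a probability measure satisfying \eqref{eq:mg}. It is unique because a finite measure on $[0,1]^n$ is determined by its moments.

By the multivariate Hausdorff moment theorem \cite{HS}, $m$ exists if and only if $\nabla_1^{k_1}\cdots\nabla_n^{k_n}P\ge0$ for all $k\in\BN_0^n$, where $\nabla_iP(g)=P(g)-P(g+e_i)$ and $e_i$ is the $i$th unit vector. These inequalities pass to mixtures and limits.
\end{proof}

\section{Maximum and gaps of a $\GEM(\alpha,\theta)$ sample}\label{sec:max}

The proof of Theorem~\ref{thm:main} starts from a factorization of the law of $\bG_n$.

\begin{lemma}\label{lem:fact}
For a $\GEM(\alpha,\theta)$ sample and $g\in\BN_0^n$,
\begin{equation}\label{eq:fact}
\BP[\bG_n=g]=\frac{n!}{(\theta+1)_n}\,\prod_{b\ge1}\frac{(1-\alpha)_{n_b}}{n_b!}\;\prod_{b\ge1}\frac{\theta+b\alpha}{\theta+b\alpha+N_b}\,.
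\end{equation}
\end{lemma}

\begin{proof}
We have $\prod_bp_b^{n_b}=\prod_bH_b^{n_b}(1-H_b)^{N_b}$. Since $n_b+N_b=N_{b-1}$,
\[
\BE\,H_b^{n_b}(1-H_b)^{N_b}=\frac{(1-\alpha)_{n_b}\,(\theta+b\alpha)_{N_b}}{(\theta+(b-1)\alpha+1)_{N_{b-1}}}\,.
\]
The denominator for $b=1$ is $(\theta+1)_n$. Pair the denominator for $b+1$ with the factor $(\theta+b\alpha)_{N_b}$, and use $(x)_N/(x+1)_N=x/(x+N)$. Then \eqref{eq:fact} follows from \eqref{eq:multi}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We write each of the two products in \eqref{eq:fact} as a joint moment of order $g$.

The renewal probabilities of $\cR$ have the generating function $(1-z)^{-(1-\alpha)}$, so $\BP[m\in\cR]=(1-\alpha)_m/m!$. Let $\xi_i$ be the indicator of $i\in\cR$. The non-zero $n_b$ are the spacings of $I(g)$, so the renewal property gives
\begin{equation}\label{eq:first}
\prod_{b\ge1}\frac{(1-\alpha)_{n_b}}{n_b!}=\BP[I(g)\subset\cR]=\BE\Bigl[\prod_{i=1}^n\xi_i^{g_i}\,;\ n\in\cR\Bigr].
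\end{equation}

For the second product note that $i\le N_b$ if and only if $b\le s_i$. Therefore
\begin{equation}\label{eq:swap}
\prod_{b\ge1}\frac{\theta+b\alpha}{\theta+b\alpha+N_b}
=\prod_{b\ge1}\prod_{i=1}^{N_b}\frac{\theta+b\alpha+i-1}{\theta+b\alpha+i}
=\prod_{i=1}^n\prod_{b=1}^{s_i}\frac{\theta+b\alpha+i-1}{\theta+b\alpha+i}\,.
\end{equation}
Put $Z_i=\gamma_0+\dots+\gamma_i$. For $\alpha>0$ the ratios $Z_{i-1}/Z_i$ are independent, with distributions $\dbeta(1+(\theta+i-1)/\alpha,\,1/\alpha)$. For $\alpha=0$ they equal $(\theta+i-1)/(\theta+i)$. In both cases the inner product on the right of \eqref{eq:swap} is $\BE(Z_{i-1}/Z_i)^{s_i}$. As $g_j$ is a term of $s_i$ exactly when $i\le j$, the value of \eqref{eq:swap} is
\begin{equation}\label{eq:second}
\BE\prod_{i=1}^n\Bigl(\frac{Z_{i-1}}{Z_i}\Bigr)^{s_i}=\BE\prod_{j=1}^n\Bigl(\frac{Z_0}{Z_j}\Bigr)^{g_j}.
\end{equation}

Finally, $\xi_iZ_0/Z_i=1-\rho_i$, and $\cR$ is independent of the $Z_i$. Multiplying \eqref{eq:first} by \eqref{eq:second} we get
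\[
\BP[\bG_n=g]=\frac{n!}{(\theta+1)_n}\,\BE\Bigl[\prod_{i=1}^n(1-\rho_i)^{g_i}\,;\ n\in\cR\Bigr].
\]
Lemma~\ref{lem:mg} now gives the mixing law \eqref{eq:mu}, and adding up the gaps gives \eqref{eq:sum}.
\end{proof}

\begin{remark*}
For $\alpha>0$,
\[
\BP[M_n>k]\ge\BP[X_1>k]=\frac{(1+\theta/\alpha)_k}{((1+\theta)/\alpha)_k}\,,
\]
which is of order $k^{1-1/\alpha}$. A finite sum of geometric variables with constant parameters has an exponentially decreasing tail, so the mixing cannot be dispensed with.
\end{remark*}

\section{Generalization to the jumps of a subordinator}\label{sec:sub}

In this section we prove Theorem~\ref{thm:sub}. Let $\Lambda$ be the L\'evy measure. Under our assumptions $\psi$ is an increasing bijection of $[0,\infty)$, and $h$ is smooth, positive and decreases to $0$. The variables $y>0$ and $\lambda>0$ are always related by $y=\psi(\lambda)$, so that $\partial_\lambda=h\,\partial_y$. Define $r_m(y)$ and $f_m(y)$ by the expansions at $z=0$
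\begin{equation}\label{eq:rf}
\frac{\psi'(\lambda-z)}{\psi'(\lambda)}=\sum_{m\ge0}r_m(y)z^m=\Bigl(1-\sum_{m\ge1}f_m(y)z^m\Bigr)^{-1}.
\end{equation}
The next lemma replaces Lemma~\ref{lem:fact}. It uses the classical construction of a size-biased order by exponential clocks. See \cite{PPY,J13} for related descriptions of size-biased jumps.

\begin{lemma}\label{lem:clock}
For a $t$-sample, $g\in\BN_0^n$ and $\lambda>0$,
\begin{equation}\label{eq:clock}
\BE\bigl[\sigma_t^n\re^{-\lambda\sigma_t};\ \bG_n=g\bigr]=n!\,\re^{-ty}\,\BE\prod_{b\ge1}r_{n_b}(y+A_b/t).
\end{equation}
\end{lemma}

\begin{proof}
Let $J_1,J_2,\dots$ be the jumps in size-biased order. By \eqref{eq:multi} the left side is $n!\,\re^{-ty}$ times the expectation of $\prod_bJ_b^{n_b}/n_b!$ under the probability with density $\re^{ty-\lambda\sigma_t}$. Under this probability the jumps form a Poisson process with intensity $t\re^{-\lambda x}\Lambda(dx)$.

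Attach to each jump of size $x$ an independent exponential clock with rate $x$. The order of the ringing times $T_1<T_2<\cdots$ is a size-biased order. By the marking theorem the $T_b$ form a Poisson process with intensity $t\psi'(\lambda+s)\,ds$, so that
\[
\bigl(\psi(\lambda+T_b)\bigr)_{b\ge1}\deq(y+A_b/t)_{b\ge1}.
\]
Given these times, the $J_b$ are independent with the laws $x\re^{-(\lambda+T_b)x}\Lambda(dx)/\psi'(\lambda+T_b)$. Thus the conditional expectation of $J_b^m/m!$ is $r_m(\psi(\lambda+T_b))$, and \eqref{eq:clock} follows.
\end{proof}

By \eqref{eq:rf}, the $r_m$ are related to the $f_m$ as renewal probabilities are to a step distribution. To imitate Section~\ref{sec:max} we need every $f_m$ to be completely monotone. This will follow from an inequality for the symmetric polynomials
\begin{equation}\label{eq:Q}
Q(v_1,\dots,v_m)=\sum_{\pi}v_{\pi(1)}\prod_{j=2}^m\bigl(v_{\pi(1)}+\dots+v_{\pi(j-1)}-v_{\pi(j)}\bigr),
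\end{equation}
where $\pi$ runs over the permutations of $\{1,\dots,m\}$. For example, $Q(a)=a$, $Q(a,b)=(a-b)^2$ and
\[
Q(a,b,c)=2\bigl[a(a-b)(a-c)+b(b-a)(b-c)+c(c-a)(c-b)\bigr].
\]
So the case $m=3$ of the next lemma is Schur's inequality.

\begin{lemma}\label{lem:Q}
For every $m\in\BN$ and $v\in[0,\infty)^m$ we have $Q(v)\ge0$.
\end{lemma}

\begin{proof}
We prove by induction on $m$ both that $Q\ge0$, and that $\partial_1Q(v)\ge0$ whenever $v_1$ is a largest coordinate of $v$. Both claims are clear for $m=1$.

Let $m\ge2$, and let $v^{(i)}$ be $v$ with its $i$th coordinate deleted. Sorting the terms of \eqref{eq:Q} by $\pi(m)$ gives
\begin{equation}\label{eq:rec}
Q(v)=\sum_{i=1}^mc_i\,Q(v^{(i)}),\qquad c_i=|v|-2v_i.
\end{equation}
By symmetry we may assume $v_1\ge\dots\ge v_m$. Then $c_i\ge0$ for $i\ge2$, and $c_1+c_2\ge0$. The vector $v^{(2)}$ is obtained from $v^{(1)}$ by raising its largest coordinate from $v_2$ to $v_1$. So the induction hypothesis gives $Q(v^{(2)})\ge Q(v^{(1)})\ge0$, and hence
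\[
Q(v)\ge c_1Q(v^{(1)})+c_2Q(v^{(2)})\ge(c_1+c_2)\,Q(v^{(1)})\ge0.
\]
Differentiating \eqref{eq:rec} in $v_1$ we get
\[
\partial_1Q(v)=\bigl(Q(v^{(2)})-Q(v^{(1)})\bigr)+\sum_{i\ge3}Q(v^{(i)})+\sum_{i\ge2}c_i\,\partial_1Q(v^{(i)}).
\]
All the terms are non-negative, since $v_1$ is a largest coordinate of $v^{(i)}$ for $i\ge2$.
\end{proof}

If $h$ is completely monotone then, since $h(\infty)=0$, Bernstein's theorem gives a measure $\nu$ on $(0,\infty)$ such that
\begin{equation}\label{eq:nu}
h(y)=\int\re^{-yv}\nu(dv),\qquad y>0.
\end{equation}

\begin{lemma}\label{lem:f}
Under \eqref{eq:nu}, for every $m\in\BN$,
\[
f_m(y)=\frac1{(m!)^2}\int\re^{-y|v|}\,Q(v)\,\nu^{\otimes m}(dv).
\]
\end{lemma}

\begin{proof}
Put $F_m=m!f_m$. By \eqref{eq:rf}, $F_m=-h\,(-h\partial_y)^m(1/h)$. So $F_1=-h'$ and $F_{m+1}=-hF_m'+h'F_m$. Induction gives
\[
F_m(y)=\int\re^{-y|v|}\,v_1\prod_{j=2}^m(v_1+\dots+v_{j-1}-v_j)\,\nu^{\otimes m}(dv),
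\]
all the integrals being absolutely convergent for $y>0$. Now average over the permutations of the variables.
\end{proof}

To describe the mixing law, take $v\in(0,\infty)^n$ and an ordered partition $C=(C_1,\dots,C_k)$ of $\{1,\dots,n\}$ into non-empty sets. Let $v_{C_j}=(v_l)_{l\in C_j}$ and
\[
m_j=\#C_j,\qquad i_j=m_1+\dots+m_j,\qquad x_j=|v_{C_1}|+\dots+|v_{C_j}|.
\]
Define $\tau(C,v)\in(0,1]^n$ and a weight $w(C,v)$ by
\begin{gather}
\tau_{i_j}(C,v)=\frac{x_j}{t+x_j},\qquad \tau_i(C,v)=1\quad\text{for }i\notin\{i_1,\dots,i_k\},\label{eq:tau}\\
w(C,v)=\frac{t}{t+|v|}\prod_{j=1}^k\frac{Q(v_{C_j})}{m_j!}\,\frac{t+x_j}{x_j}\,.\label{eq:w}
\end{gather}
By Lemma~\ref{lem:Q} the weight is non-negative. We shall see that the mixing law in (b) is the law of $\tau(C,v)$ when $(C,v)$ has the distribution
\begin{equation}\label{eq:law}
w(C,v)\;\BE\bigl[\phi(\sigma_{t+|v|})\,\sigma_{t+|v|}^{-n}\bigr]\;\nu^{\otimes n}(dv).
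\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
The implications (b)$\Rightarrow$(c)$\Rightarrow$(d) are immediate.

\smallskip
(a)$\Rightarrow$(b). By \eqref{eq:rf}, $r_m$ is the sum of $f_{m_1}\cdots f_{m_l}$ over all compositions $(m_1,\dots,m_l)$ of $m$. Applying this to each spacing of $I(g)$ gives
\[
\prod_{b\ge1}r_{n_b}(y+A_b/t)=\sum\prod_{j=1}^kf_{m_j}\bigl(y+A_{1+s_{i_j}}/t\bigr).
\]
Here the sum is over all sets $\{0=i_0<i_1<\dots<i_k=n\}$ containing $I(g)$, and $m_j=i_j-i_{j-1}$. Fix such a set, put $C_j=\{i_{j-1}+1,\dots,i_j\}$, and write $f_{m_j}$ as an integral over $v_{C_j}$ by Lemma~\ref{lem:f}.

Since $g$ vanishes outside $\{i_1,\dots,i_k\}$, we have $s_{i_j}=g_{i_j}+g_{i_{j+1}}+\dots+g_{i_k}$. Thus $A_{1+s_{i_j}}=A_1+\Delta_j+\dots+\Delta_k$, where $A_1,\Delta_1,\dots,\Delta_k$ are independent and $\Delta_j$ is a sum of $g_{i_j}$ standard exponential variables. Hence
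\[
\BE\exp\Bigl(-\frac1t\sum_{j=1}^k|v_{C_j}|\,A_{1+s_{i_j}}\Bigr)=\frac{t}{t+|v|}\prod_{j=1}^k\Bigl(\frac{t}{t+x_j}\Bigr)^{g_{i_j}}.
\]
So the contribution of the chosen set to the right side of \eqref{eq:clock} is
\[
\frac{n!}{m_1!\cdots m_k!}\int\re^{-(t+|v|)y}\,w(C,v)\,P_{C,v}(g)\,\nu^{\otimes n}(dv),
\]
where
\[
P_{C,v}(g)=\prod_{i=1}^n\tau_i(C,v)\bigl(1-\tau_i(C,v)\bigr)^{g_i}.
\]
The multinomial coefficient counts the ordered partitions with block sizes $m_1,\dots,m_k$, and by symmetry they all give the same integral. Moreover $P_{C,v}(g)=0$ unless $\{0,i_1,\dots,i_k\}$ contains $I(g)$. We may therefore sum over all ordered partitions:
\begin{equation}\label{eq:key}
\BE\bigl[\sigma_t^n\re^{-\lambda\sigma_t};\ \bG_n=g\bigr]=\int\re^{-(t+|v|)y}\sum_Cw(C,v)\,P_{C,v}(g)\,\nu^{\otimes n}(dv).
\end{equation}

Now $\re^{-(t+|v|)y}=\BE\exp(-\lambda\sigma_{t+|v|})$. Both sides of \eqref{eq:key} are thus Laplace transforms in $\lambda$ of measures on $(0,\infty)$, and are finite for $\lambda>0$. So these measures coincide. Integrating $\phi(s)s^{-n}$ against them shows that for a $(t,\phi)$-sample the probability of $\bG_n=g$ is the integral of $P_{C,v}(g)$ against the non-negative measure \eqref{eq:law}. Summing over $g$, we see that this measure has mass one. This proves (b), with the announced mixing law.

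\smallskip
(d)$\Rightarrow$(a). Since $r_1=-h'$, the case $n=1$ of Lemma~\ref{lem:clock} gives, for $k\in\BN_0$,
\[
\BE\bigl[\sigma_t\re^{-\lambda\sigma_t};\ X_1>k\bigr]=-\re^{-ty}\,\BE\sum_{b>k}h'(y+A_b/t)=t\re^{-ty}\,\BE\,h(y+A_k/t).
\]
In the last step we conditioned on $A_k$ and used $h(\infty)=0$. Integrating over $\lambda$, with $d\lambda=dy/h(y)$, we obtain
\begin{equation}\label{eq:tail}
\BP[X_1>k]=\BE\,\frac{h(A_{k+1}/t)}{h(A_1/t)}\,.
\end{equation}
Put $a_t=\BE[1/h(A_1/t);\ A_1\le t]$. We claim that
\begin{equation}\label{eq:lim}
\BP[X_1>k]/a_t\to h(x)\qquad\text{as }t\to\infty,\quad k/t\to x\in(0,\infty).
\end{equation}

For each $\varepsilon\in(0,1)$ we have $a_t\ge(\re^{-\varepsilon t}-\re^{-t})/h(\varepsilon)$. So any quantity which is exponentially small in $t$ is $o(a_t)$. Fix $\delta\in(0,x)$ and let $F=\{A_1\le t,\ |A_{k+1}/t-x|\le\delta\}$. By Chernoff's bound the complement of $F$ has exponentially small probability. The integrand in \eqref{eq:tail} is at most $1$, and the integrand defining $a_t$ is at most $1/h(1)$. Thus restricting either expectation to $F$ changes it by $o(a_t)$. It follows that all limit points in \eqref{eq:lim} lie between $h(x+\delta)$ and $h(x-\delta)$, which proves the claim.

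If $X_1-1$ is mixed geometric then $\BP[X_1>k]=\BE(1-\tau_1)^k$. So for $m,l\in\BN$
\[
\sum_{j=0}^m(-1)^j\binom mj\BP[X_1>k+jl]=\BE\,(1-\tau_1)^k\bigl(1-(1-\tau_1)^l\bigr)^m\ge0.
\]
Take $k=\lfloor xt\rfloor$ and $l=\lfloor\varepsilon t\rfloor$, divide by $a_t$, and let $t\to\infty$ along the set in (d). By \eqref{eq:lim},
\[
\sum_{j=0}^m(-1)^j\binom mjh(x+j\varepsilon)\ge0,\qquad x,\varepsilon>0.
\]
Dividing by $\varepsilon^m$ and letting $\varepsilon\downarrow0$ gives $(-1)^mh^{(m)}(x)\ge0$.
\end{proof}

\begin{remark*}
Every non-zero measure $\nu$ on $(0,\infty)$ for which \eqref{eq:nu} is finite comes from a subordinator of our class. Indeed, let $\psi$ be the inverse of $y\mapsto\int_0^ydz/h(z)$. Then $\psi'=h\circ\psi$, $\psi(0)=0$, $\psi(\infty)=\infty$ and $\psi'(\infty)=0$. Also $(-1)^m\psi^{(m+1)}=\bigl((-h\partial_y)^mh\bigr)\circ\psi\ge0$, because the operator $-h\partial_y$ preserves complete monotonicity. So $\psi$ is a Bernstein function.
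\end{remark*}

Here are some examples.
\begin{itemize}
\item For the gamma subordinator $\nu=\delta_1$. As $Q(1,\dots,1)=0$ in two or more variables, only partitions into singletons have positive weight, and \eqref{eq:tau} gives $\tau_i=i/(t+i)$. This explains why the parameters are constant for $\GEM(0,\theta)$.
\item For $\psi(\lambda)=(c+\lambda)^\alpha-c^\alpha$, with $c\ge0$ and $0<\alpha<1$, the function $h(y)=\alpha(y+c^\alpha)^{1-1/\alpha}$ is completely monotone. This covers the stable, inverse Gaussian and generalized gamma subordinators.
\item Let $\psi$ be the inverse of a critical or subcritical branching mechanism $\Psi$ with $\Psi'(\infty)=\infty$. Then $h=1/\Psi'$ is the reciprocal of a Bernstein function, so it is completely monotone. In this case $1/\psi'$ is known to be a Bernstein function \cite{BRY}, which is to say that $f_m\ge0$ for all $m$.
\item For $\Lambda(dx)=x^{-1}dx$ on $(0,1)$ we have $1/\psi'(\lambda)=1+\lambda/2+\lambda^2/12+\cdots$. So $f_2<0$ near $0$, and by Lemmas~\ref{lem:Q} and~\ref{lem:f} the conditions of Theorem~\ref{thm:sub} fail.
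\end{itemize}

For $0<\alpha<1$, the Gibbs$(\alpha)$ frequencies in size-biased order, studied in \cite{GP06,PY18}, are obtained from the stable subordinator by conditioning on $\sigma_1=s$ and mixing over $s$ with an arbitrary law on $(0,\infty)$.

\begin{corollary}\label{cor:gibbs}
For $0<\alpha<1$ and every $n$, the gap vector of a sample from Gibbs$(\alpha)$ frequencies in size-biased order is mixed geometric.
\end{corollary}

\begin{proof}
Let $\kappa$ and $\ell$ be the densities of $\sigma_1$ and of $\Lambda$. By \cite[Th.~2.1]{PPY}, given $\sigma_1=s$ the vector $(J_1,\dots,J_k)$ has the density
\[
\frac{\kappa(s-z_1-\dots-z_k)}{\kappa(s)}\prod_{b=1}^k\frac{z_b\,\ell(z_b)}{s-z_1-\dots-z_{b-1}}\,,\qquad z_b>0,\quad z_1+\dots+z_k<s.
\]
The stable density $\kappa$ is positive and continuous on $(0,\infty)$. So by Scheff\'e's lemma and \eqref{eq:multi}, $\BP[\bG_n=g\mid\sigma_1=s]$ is continuous in $s$. Apply Theorem~\ref{thm:sub} with $\phi$ proportional to the indicator of $[s,s+\varepsilon]$, let $\varepsilon\downarrow0$, and then mix over $s$. By Lemma~\ref{lem:mg} both operations preserve the mixed geometric property.
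\end{proof}

\section{Construction of the parameters for $0<\alpha<1$}\label{sec:constr}

Formula \eqref{eq:mu} describes $\mu_n$ by a change of measure. The results of the previous section lead to a direct construction, because the total of the weights \eqref{eq:w} has a simple form.

\begin{lemma}\label{lem:total}
For $t>0$ and $v\in(0,\infty)^n$,
\[
\sum_Cw(C,v)=\frac1{n!}\sum_\pi\prod_{i=0}^{n-1}\bigl(t+v_{\pi(1)}+\dots+v_{\pi(i)}\bigr).
\]
\end{lemma}

\begin{proof}
Let $c_1,\dots,c_n>0$, and take the subordinator with $\nu=\sum_ic_i\delta_{v_i}$ given by the remark in Section~\ref{sec:sub}. Summing \eqref{eq:key} over $g$ we get
\[
\int\re^{-(t+|u|)y}\sum_Cw(C,u)\,\nu^{\otimes n}(du)=\BE\,\sigma_t^n\re^{-\lambda\sigma_t}=(-h\partial_y)^n\re^{-ty}.
\]
By induction on $n$ the right side equals
\[
\int\re^{-(t+|u|)y}\prod_{i=0}^{n-1}(t+u_1+\dots+u_i)\,\nu^{\otimes n}(du).
\]
For fixed $y$ both integrals are polynomials in $c_1,\dots,c_n$. Compare the coefficients of $c_1\cdots c_n$, using that $\sum_Cw(C,u)$ is symmetric in $u$.
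\end{proof}

\begin{thm}\label{thm:constr}
Let $0<\alpha<1$ and $\theta>-\alpha$. Let $B_1,\dots,B_n$ be independent, with $B_i$ distributed as $\dbeta(1+(\theta+i-1)/\alpha,\ 1/\alpha-1)$, and put
\[
L_0=1,\qquad L_i=L_{i-1}/B_i,\qquad v_i=L_i-L_{i-1}.
\]
Take $t=1$ in \eqref{eq:tau} and \eqref{eq:w}. Given $v$, choose an ordered partition $C$ with probability proportional to $w(C,v)$. Then $\tau(C,v)$ has the law $\mu_n$ of Theorem~\ref{thm:main}.
\end{thm}

\begin{proof}
For the stable subordinator $h(y)=\alpha y^{1-1/\alpha}$, so $\nu(dv)$ is proportional to $v^{1/\alpha-2}dv$. For $\phi(s)$ proportional to $s^{-\theta}$, scaling shows that the expectation in \eqref{eq:law} is proportional to $(1+|v|)^{-(\theta+n)/\alpha}$. Under \eqref{eq:law} the conditional law of $C$ given $v$ is the one in the statement. By Lemma~\ref{lem:total} the density of $v$ is proportional to the symmetrization of
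\begin{equation}\label{eq:dens}
L_1\cdots L_{n-1}\,L_n^{-(\theta+n)/\alpha}\prod_{i=1}^nv_i^{1/\alpha-2},\qquad L_i=1+v_1+\dots+v_i.
\end{equation}
The conditional law of $\tau(C,v)$ given $v$ is unchanged by permuting the coordinates of $v$, so the symmetrization may be omitted.

Pass to the variables $B_i=L_{i-1}/L_i$. Then $v_i=L_i(1-B_i)$, and the Jacobian has absolute value $\prod_iL_i/B_i$. So \eqref{eq:dens} becomes
\[
L_n^{-1-(\theta+n)/\alpha}\prod_{i=1}^nL_i^{1/\alpha}B_i^{-1}(1-B_i)^{1/\alpha-2}
=\prod_{i=1}^nB_i^{(\theta+i-1)/\alpha}(1-B_i)^{1/\alpha-2}.
\]
Up to a constant this is the product of the stated beta densities. Hence the construction gives a mixing law for the $\GEM(\alpha,\theta)$ gaps, and by uniqueness this law is $\mu_n$.
\end{proof}

The sequence $(L_i)$ is a known object. It is the Markov chain of generalized Mittag-Leffler variables studied in \cite{HMPW,J15}, divided by its initial value.

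\section{The process of cut points}\label{sec:cox}

In \cite{PY17} the law of the $\GEM(0,\theta)$ gaps is derived from the Poisson property of the cut points. Here we argue in the opposite direction. Recall that a \textit{Cox process} is a point process which is Poisson conditionally on a random intensity measure.

\begin{lemma}\label{lem:cox}
In the setting of Section~\ref{sec:GEM}, if $\bG_n$ is mixed geometric for every $n$, then $Y_1,Y_2,\dots$ are the points of a Cox process on $[0,1)$.
\end{lemma}

\begin{proof}
A geometric variable is a mixed Poisson variable. Hence the gaps are conditionally independent Poisson variables, and $\eta_n=\sum_{i=1}^nG_{i:n}\,\delta_{1-i/n}$ is a Cox process.

Let $Y_{b,n}$ be the proportion of $X_1,\dots,X_n$ not exceeding $b$. There are exactly $G_{i:n}$ values $b\in\BN$ with $Y_{b,n}=1-i/n$. So $\eta_n$ is the restriction of $\sum_b\delta_{Y_{b,n}}$ to $[0,1)$. By the law of large numbers $Y_{b,n}\to Y_b$ a.s.\ for each $b$. Since $Y_{b,n}$ increases with $b$ and $Y_b\uparrow1$, we get $\eta_n\to\sum_b\delta_{Y_b}$ vaguely on $[0,1)$, a.s. It remains to recall that a limit in distribution of Cox processes is a Cox process \cite[Ch.~4]{Kal}.
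\end{proof}

Combining this with the previous sections, we obtain a counterpart of Ignatov's theorem.

\begin{corollary}\label{cor:cox}
For all $0\le\alpha<1$ and $\theta>-\alpha$ the $\GEM(\alpha,\theta)$ cut points form a Cox process. The same is true for the frequencies of Corollary~\ref{cor:gibbs}, and for the frequencies underlying any $(t,\phi)$-sample when $h$ is completely monotone.
\end{corollary}

The lemma also settles the case of i.i.d.\ hazard rates, which form the other standard family containing $\GEM(0,\theta)$. Below, the step from the Cox property to the condition on $\Phi$ is essentially Kingman's characterization of renewal Cox processes \cite{Ki}. The converse uses the construction of regenerative compositions by Gnedin and Pitman \cite{GP05}.

\begin{thm}\label{thm:iid}
Let $H_1,H_2,\dots$ be i.i.d.\ in $(0,1)$. Then $\bG_n$ is mixed geometric for every $n$ if and only if
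\[
\Phi(s)=\frac1{\BE(1-H_1)^s}-1,\qquad s\ge0,
\]
is a Bernstein function.
\end{thm}

\begin{proof}
Put $S_k=-\log(1-Y_k)$. This is a random walk with $\BE\,\re^{-sS_k}=(1+\Phi(s))^{-k}$.

Suppose that all the $\bG_n$ are mixed geometric. By Lemma~\ref{lem:cox}, $(S_k)_{k\ge1}$ is a Cox process on $[0,\infty)$. Its random intensity $\eta$ has infinite mass a.s., since there are infinitely many points. So $S_k\deq V(A_k)$, where $V(u)=\inf\{x:\eta[0,x]>u\}$ is independent of $(A_k)$. For $0\le z<1$,
\[
\int_0^\infty\re^{-(1-z)u}\,\BE\,\re^{-sV(u)}\,du=\sum_{k\ge1}z^{k-1}\,\BE\,\re^{-sS_k}=\frac1{1-z+\Phi(s)}\,.
\]
By uniqueness of Laplace transforms and right continuity, $\BE\,\re^{-sV(u)}=\re^{-u\Phi(s)}$ for all $u>0$. Thus $\re^{-u\Phi}$ is completely monotone for all $u>0$, which means that $\Phi$ is a Bernstein function.

Conversely, let $V$ be a subordinator with Laplace exponent $\Phi$, independent of $(A_k)$. Then we may take $S_k=V(A_k)$. Let $\varepsilon_1,\dots,\varepsilon_n$ be further independent standard exponential variables, and put $T_j=\inf\{u:V(u)>\varepsilon_j\}$. The variables
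\[
X_j=1+\#\{k\ge1:S_k<\varepsilon_j\}=1+\#\{k\ge1:A_k<T_j\}\qquad\text{a.s.}
\]
form a sample from $(p_b)$. Let $D(u)=\#\{j\le n:T_j>u\}$. By the lack of memory of the $\varepsilon_j$ and the stationary independent increments of $V$, the process $D$ is a non-increasing time-homogeneous Markov chain. It stays at $i$ for a time longer than $u$ with probability $\BE\,\re^{-iV(u)}=\re^{-u\Phi(i)}$.

The gap $G_{i:n}$ is the number of points $A_k$, $k\ge1$, at which $D$ equals $i$. Given the set of states visited by $D$, the holding times are independent and exponential. So, given this set, the gaps are independent and geometric, with $\tau_i=\Phi(i)/(1+\Phi(i))$ if $i$ is visited and $\tau_i=1$ otherwise.
\end{proof}

For instance, if $H_1$ is $\dbeta(a,b)$ with $a>1$, then $\Phi(s)$ grows like a multiple of $s^a$ and is not a Bernstein function. So for this model the gaps fail to be mixed geometric for some $n$.

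\end{document}
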